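\documentclass[11pt,aps,pra,notitlepage,nofootinbib,tightenlines]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Dep}{\mathcal{D}}
\newcommand{\Lo}{\mathrm{Lo}}
\newcommand{\Mi}{\mathrm{Mid}}
\newcommand{\To}{\mathrm{Top}}
\newcommand{\Hi}{\mathrm{Hi}}
\allowdisplaybreaks

\begin{document}

\title{Failure of tensorization for quantum hypercontractivity\\ and logarithmic Sobolev inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

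\begin{abstract}
Alternating minimization for the doubly minimized Petz R\'enyi mutual information is an instance of a power iteration for the Schatten $p\to q$ norm of a completely positive map. The iteration has degree at most one exactly when $p\geq q$, and in this range the norm is known to be multiplicative. We prove that multiplicativity fails, by an arbitrarily large factor, for every pair $1\leq p<q\leq\infty$. For $1<p<q<\infty$, we deduce that there are unital channels that are $p\to q$ hypercontractive while their tensor squares have arbitrarily large norm. We then show that the failure persists infinitesimally: neither the logarithmic Sobolev constant nor the modified logarithmic Sobolev constant tensorizes, even for primitive, unital, self-adjoint quantum Markov semigroups in finite dimension. In each case, the counterexample consists of a semigroup and its complex conjugate. The constructions are probabilistic, and the violations for the two constants are strict but small.
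\end{abstract}

\maketitle

\section{Introduction}

Many measures of correlation are defined by an optimization over product states. An example is the \emph{doubly minimized Petz R\'enyi mutual information} (PRMI)~\cite{burri-prop},
\begin{align}
I_\alpha^{\downarrow\downarrow}(A:B)_\rho\coloneqq\inf_{\sigma_A,\tau_B}D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B).
\end{align}
Burri~\cite{burri-am} showed that alternating minimization computes it for $\alpha\in(\frac12,1)\cup(1,2]$. For $\alpha\in(1,2]$, one iteration contracts Hilbert's projective metric by $(1-\frac1\alpha)^2$, which is the degree of homogeneity of the unnormalized iteration.

If the two states are allowed to carry different exponents, then the underlying problem for $\alpha<1$ becomes
\begin{align}\label{eq:intro}
\max_{\sigma_A,\tau_B}\tr[\rho_{AB}^\alpha\,\sigma_A^{1/p}\otimes\tau_B^{1-1/q}].
\end{align}
This is the Schatten $p\to q$ norm of the completely positive (CP) map with Choi matrix $\rho_{AB}^\alpha$. The degree of the iteration is now $(q-1)/(p-1)$. Tensor products of fixed points are fixed points, so multiplicativity of~\eqref{eq:intro} is to be expected whenever the degree is at most one. Devetak, Junge, King, and Ruskai~\cite{djkr} have indeed proved multiplicativity for $p\geq q$. This paper is about the remaining range $p<q$, which is the range of hypercontractivity.

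In the classical setting, the condition $p\geq q$ is not needed. Norms of non-negative matrices are multiplicative for $p<q$ as well. Hence, a product of hypercontractive Markov operators is hypercontractive. Likewise, the logarithmic Sobolev constant of a product semigroup is the minimum of the constants of its factors, and the same holds for the modified constant~\cite{gross,bobkov}. This \emph{tensorization} property is the main reason why these inequalities are useful in high dimension.

In the quantum setting, tensorization has been proved for special classes, such as unital qubit semigroups~\cite{mo,king-qubit}, certain depolarizing semigroups~\cite{bdr}, and certain entanglement-breaking maps~\cite{king-eb}. General bounds with a loss depending on the local dimension appear in~\cite{tpk,mfw}. Completely bounded variants of the inequalities have been developed to circumvent the problem~\cite{beigi-king,gao-rouze}. If one factor is non-primitive, for instance the identity semigroup, then the constants are known to behave differently from their classical counterparts~\cite{bardet-rouze,bgj}. The counterexamples to additivity of minimum output entropies~\cite{hayden-winter,asw,hastings-add,llnw} concern the input exponent $p=1$. By continuity and duality, they also cover some neighborhood of the edges $p=1$ and $q=\infty$. To our knowledge, it has remained undecided whether multiplicativity survives in some part of the range $p<q$, whether hypercontractivity tensorizes, and whether the two logarithmic Sobolev constants of primitive semigroups tensorize.

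Our first main result answers the first two questions. The $p\to q$ norm is multiplicative on CP maps \emph{if and only if} $p\geq q$ (Theorem~\ref{thm:norm}). Moreover, for all $1<p<q<\infty$, there are hypercontractive unital channels whose tensor squares have arbitrarily large norm (Theorem~\ref{thm:hyper}). Following Hayden and Winter~\cite{hayden-winter}, we apply two copies of a random map to a maximally entangled state. All pairs $p<q$ are reached by tuning the aspect ratio of the Kraus operators. A general reduction then converts a large violation of multiplicativity into a violation of hypercontractivity.

Our second main result answers the third question. Neither the modified logarithmic Sobolev constant (Theorem~\ref{thm:mlsi}) nor the logarithmic Sobolev constant (Theorem~\ref{thm:lsi}) tensorizes, even for primitive, unital, self-adjoint semigroups. Here a different mechanism is required. The gain in~\cite{hayden-winter} comes from both factors applying matching Kraus operators at once, and such simultaneous jumps do not contribute to a generator. We use instead that, for generators built from quantum expanders, a nearly optimal state consists of a pure state together with a small admixture of its neighbors. The admixture lowers the dissipation but costs entropy. For a maximally entangled state, the neighbors reached by a jump on either factor coincide, so the entropy cost is incurred once instead of twice. The main work is to prove single-copy inequalities, valid for all states, that are accurate enough to detect this saving.

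\paragraph*{Outline.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the results for maps~(\ref{ssec:maps}) and for semigroups~(\ref{ssec:semi}). Section~\ref{sec:concl} lists open questions. The proofs are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Logarithms are natural, and Hilbert spaces are complex and of finite dimension. We write $M_d$ for the $d\times d$ matrices, $\pi\coloneqq1/d$ for the maximally mixed state, and $\ket{\Omega_d}\coloneqq d^{-1/2}\sum_i\ket{i,i}$. The von Neumann entropy is $H$ and the relative entropy is $D$, so that $D(\rho\|\pi)=\log d-H(\rho)$. The Schatten norms are $\|X\|_p$, and their normalized versions are $\|X\|_{L_p}\coloneqq d^{-1/p}\|X\|_p$.

A \emph{channel} is a trace-preserving CP map. The completely depolarizing channel is $\Dep(X)\coloneqq\tr[X]\pi$. Adjoints of maps refer to the Hilbert--Schmidt inner product. The complex conjugate of a map is $\overline\Phi(X)\coloneqq\overline{\Phi(\overline X)}$.

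\subsection{Norms of completely positive maps}
For $p,q\in[1,\infty]$, let $\|\Psi\|_{p\to q}\coloneqq\max_{X\neq0}\|\Psi(X)\|_q/\|X\|_p$. For a CP map, the maximum is attained at some $X\geq0$~\cite{watrous}. Thus, with $1/q+1/q'=1$,
\begin{align}\label{eq:pos}
\|\Psi\|_{p\to q}=\max\{\tr[Y\Psi(X)]:X,Y\geq0,\ \|X\|_p=\|Y\|_{q'}=1\}.
\end{align}
For all CP maps $\Psi,\Psi'$ and all $p\geq q$, we have~\cite{djkr}
\begin{align}\label{eq:djkr}
\|\Psi\otimes\Psi'\|_{p\to q}=\|\Psi\|_{p\to q}\|\Psi'\|_{p\to q}.
\end{align}
For a map on $M_d$, the normalized norm is $\|\Phi\|_{L_p\to L_q}=d^{1/p-1/q}\|\Phi\|_{p\to q}$. It is at least $1$ for a unital channel. If $p<q$ and it equals $1$, then the channel is called \emph{$p\to q$ hypercontractive}.

For $\alpha\in(0,1)$, the Petz divergence is $D_\alpha(\rho\|\sigma)\coloneqq\frac1{\alpha-1}\log\tr[\rho^\alpha\sigma^{1-\alpha}]$. Given weights $\lambda,\mu\in(0,\frac1{1-\alpha}]$, we set
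\begin{align}
I_\alpha^{\lambda,\mu}(A:B)_\rho\coloneqq\inf_{\sigma_A,\tau_B}D_\alpha(\rho_{AB}\|\sigma_A^\lambda\otimes\tau_B^\mu),
\end{align}
where $\sigma_A,\tau_B$ range over states. The map $\Lambda(X)\coloneqq\tr_A[\rho_{AB}^\alpha(X^T\otimes1)]$ is CP, and every non-zero CP map has this form up to a positive factor. By~\eqref{eq:pos},
\begin{align}\label{eq:prmi-norm}
I_\alpha^{\lambda,\mu}(A:B)_\rho=\frac{\log\|\Lambda\|_{p\to q}}{\alpha-1},
\qquad\frac1p=\lambda(1-\alpha),\quad1-\frac1q=\mu(1-\alpha).
\end{align}

\subsection{Logarithmic Sobolev constants}
By a \emph{symmetric generator}, we mean a positive multiple $\G$ of $\id-\Phi$, where $\Phi$ is a self-adjoint unital channel on $M_d$. It is \emph{primitive} if its kernel is spanned by the identity. The \emph{modified logarithmic Sobolev constant} and the \emph{logarithmic Sobolev constant} of the semigroup $e^{-t\G}$ are~\cite{oz,kt}
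\begin{align}\label{eq:kappa}
\kappa_1(\G)\coloneqq\inf_{\rho>0,\,\rho\neq\pi}\frac{\tr[\G(\rho)\log\rho]}{D(\rho\|\pi)},
\qquad
\kappa_2(\G)\coloneqq\inf_{\rho\neq\pi}\frac{\tr[\sqrt\rho\,\G(\sqrt\rho)]}{D(\rho\|\pi)},
\end{align}
where $\rho$ ranges over states. Other conventions differ by constant factors. The number $\kappa_1(\G)$ is the largest $\kappa$ such that $D(e^{-t\G}(\rho)\|\pi)\leq e^{-\kappa t}D(\rho\|\pi)$ for all $\rho$ and $t\geq0$. Neither constant changes if $\G$ is replaced by $\overline\G$.

The product of two semigroups is generated by $\G\boxplus\G'\coloneqq\G\otimes\id+\id\otimes\,\G'$.

\section{Main results}\label{sec:main}

\emph{Problem formulation.} We ask whether~\eqref{eq:djkr} holds for some $p<q$, possibly only for hypercontractive unital channels. We also ask whether primitive symmetric generators satisfy
\begin{align}\label{eq:tensorization}
\kappa_j(\G\boxplus\G')=\min\{\kappa_j(\G),\kappa_j(\G')\},\qquad j\in\{1,2\}.
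\end{align}

\subsection{Multiplicativity and hypercontractivity}\label{ssec:maps}

The first theorem determines the range of multiplicativity. It is proved in Appendix~\ref{app:norm}.

\begin{thm}[Range of multiplicativity]\label{thm:norm}
Let $1\leq p<q\leq\infty$. There is $c>0$ such that, for all sufficiently large $k$, some non-zero CP map $\Psi$ with $k$ Kraus operators satisfies
\begin{align}
\|\Psi\otimes\Psi\|_{p\to q}\geq c\,\frac{k^{1/p-1/q}}{(\log k)^4}\,\|\Psi\|_{p\to q}^2.
\end{align}
Consequently, for $p,q\in[1,\infty]$, the $p\to q$ norm is multiplicative on CP maps if and only if $p\geq q$.
\end{thm}

The next theorem shows that it does not help to assume that the single-copy norm is attained at the identity. It is proved in Appendix~\ref{app:hyper}.

\begin{thm}[Hypercontractivity does not tensorize]\label{thm:hyper}
Let $1<p<q<\infty$ and $R>1$. There exist $d$ and a unital channel $\Phi$ on $M_d$ such that
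\begin{align}
\|\Phi\|_{L_p\to L_q}=1\qquad\text{and}\qquad\|\Phi\otimes\Phi\|_{L_p\to L_q}\geq R.
\end{align}
\end{thm}

Theorem~\ref{thm:norm} and~\eqref{eq:prmi-norm} directly give the following statement.

\begin{cor}[Weighted PRMI]\label{cor:prmi}
Let $\alpha\in(0,1)$ and $\lambda,\mu\in(0,\frac1{1-\alpha}]$. Then $I_\alpha^{\lambda,\mu}$ is additive under tensor products of states if and only if $(1-\alpha)(\lambda+\mu)\leq1$. Otherwise, the difference
$2I_\alpha^{\lambda,\mu}(A:B)_\rho-I_\alpha^{\lambda,\mu}(A^2:B^2)_{\rho^{\otimes2}}$
is unbounded over states of arbitrary finite dimension.
\end{cor}

\begin{rem}[Alternating minimization]
For $1<p,q<\infty$, the partial optimizers in~\eqref{eq:intro} are
\begin{align}
\tau_B\propto(\tr_A[\rho_{AB}^\alpha\sigma_A^{1/p}])^{q},\qquad
\sigma_A\propto(\tr_B[\rho_{AB}^\alpha\tau_B^{1-1/q}])^{p/(p-1)}.
\end{align}
For $\rho^{\otimes2}$, these updates preserve the product form across the two copies. Hence, for $p<q$, there are states for which every product initialization, including the marginal $\rho_A^{\otimes2}$, misses the optimum by an arbitrarily large amount.
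\end{rem}

\subsection{Logarithmic Sobolev inequalities}\label{ssec:semi}

The following theorem disproves~\eqref{eq:tensorization} for $j=1$. It is proved in Appendix~\ref{app:mlsi}.

\begin{thm}[The modified logarithmic Sobolev constant does not tensorize]\label{thm:mlsi}
For every sufficiently large even $m$, there is a primitive symmetric generator $\G$ on $M_{m^2}$ such that, with $M\coloneqq\log m$ and as $m\to\infty$,
\begin{align}
\kappa_1(\G)=\kappa_1(\overline\G)&\geq\frac12+\frac{\log(eM/3)-o(1)}{2M},\label{eq:mlsi-one}\\
\kappa_1(\G\boxplus\overline\G)&\leq\frac12+\frac{\log(eM/4)+o(1)}{2M}.\label{eq:mlsi-two}
\end{align}
In particular, $\kappa_1(\G\boxplus\overline\G)<\min\{\kappa_1(\G),\kappa_1(\overline\G)\}$ for large $m$.
\end{thm}

Thus, the relative entropy of two independently relaxing systems can decay at a rate that is below the worst-case rate of either system. The last theorem disproves~\eqref{eq:tensorization} for $j=2$. It is proved in Appendix~\ref{app:lsi}.

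\begin{thm}[The logarithmic Sobolev constant does not tensorize]\label{thm:lsi}
For every sufficiently large $d$, there is a primitive symmetric generator $\G$ on $M_d$ such that
\begin{align}
\kappa_2(\G\boxplus\overline\G)<\kappa_2(\G)=\kappa_2(\overline\G).
\end{align}
\end{thm}

\begin{rem}[Size of the violations]
The relative gaps obtained in Theorems~\ref{thm:mlsi} and~\ref{thm:lsi} are of order $1/\log d$, and the dimensions required by the proofs are very large. The theorems do not exclude tensorization up to a universal factor.
\end{rem}

\section{Conclusion}\label{sec:concl}
We have shown that Schatten $p\to q$ norms of CP maps are multiplicative only for $p\geq q$, the range in which the alternating iteration has degree at most one. For all $1<p<q<\infty$, the failure occurs already for hypercontractive unital channels. For primitive symmetric generators, it extends to both logarithmic Sobolev constants.

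We do not know whether $\min\{\kappa_j(\G),\kappa_j(\G')\}/\kappa_j(\G\boxplus\G')$ can be arbitrarily large. It would also be useful to have explicit counterexamples of small dimension, and to settle the corresponding question for reverse hypercontractivity.

\appendix

\section{Proofs for Section~\ref{ssec:maps}}

We use the following standard \emph{net argument}. The unit ball of a normed space of real dimension $N$ has a $\frac14$-net with at most $9^N$ points, and so does the unit sphere. If $F(x,y)$ is a seminorm in each argument, then its supremum over two unit balls is at most twice its maximum over such nets.

\subsection{Proof of Theorem~\ref{thm:norm}}\label{app:norm}
\begin{proof}
Let $s\coloneqq1/p$, $t\coloneqq1-1/q$, and $\theta\coloneqq s+t-1>0$. Set
\begin{align}
n\coloneqq\lceil k^{1/\theta}\rceil,\qquad d_A\coloneqq\lceil nk^s\rceil,\qquad d_B\coloneqq\lceil nk^t\rceil,
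\end{align}
so that $n\leq d_A,d_B\leq nk$. Let $G_1,\dots,G_k$ be $d_B\times d_A$ matrices with independent real standard Gaussian entries, and let $\Psi(X)\coloneqq\sum_iG_iXG_i^T$.

\emph{Step 1: Projections.} We claim that, with probability tending to $1$ as $k\to\infty$, all projections $P\in M_{d_A}$ and $Q\in M_{d_B}$ of ranks $u,v\geq1$ satisfy
\begin{align}
\tr[Q\Psi(P)]&\leq96(kuv+d_Au+d_Bv),\label{eq:g1}\\
\tr[Q\Psi(P)]&\leq9\min\{kd_Av,\ kd_Bu\},\label{eq:g2}
\end{align}
and that $\sum_i\|G_i\|_2^2\geq kd_Ad_B/2$. The last assertion is the law of large numbers.

For complex contractions $V$ and $W$ of sizes $d_A\times u$ and $d_B\times v$, let $F(V,W)\coloneqq(\sum_i\|W^\dagger G_iV\|_2^2)^{1/2}$. This is a $1$-Lipschitz function of the Gaussian entries, and $\mathbb EF^2\leq kuv$. By Gaussian concentration, $F>\sqrt{kuv}+r$ has probability at most $e^{-r^2/2}$. Take $r^2=12(d_Au+d_Bv)$, and take nets for $V$ and $W$ in the operator norm. There are at most $9^{2(d_Au+d_Bv)}$ pairs of net points. Since $2\log9<6$, the union bound over these pairs and over $u,v$ tends to zero. The net argument gives $F^2\leq4(\sqrt{kuv}+r)^2$ for all $V,W$, which implies~\eqref{eq:g1}.

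An $N\times N'$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt{N'}+r$ with probability at least $1-e^{-r^2/2}$~\cite{ds}. Apply this to the block row and the block column formed by the $G_i$. Since $d_B\leq kd_A$ and $d_A\leq kd_B$, we obtain $\|\Psi(1)\|_\infty\leq9kd_A$ and $\|\Psi^\dagger(1)\|_\infty\leq9kd_B$. This implies~\eqref{eq:g2}. We fix matrices with these properties.

\emph{Step 2: One copy.} We have
\begin{align}
\tr[Q\Psi(P)]
&\leq96\left(kuv+d_A\min\{u,kv\}+d_B\min\{v,ku\}\right)\label{eq:g3}\\
&\leq96\left(k(nk)^{1-\theta}+d_Ak^{1-s}+d_Bk^{1-t}\right)u^sv^t\label{eq:g4}\\
&\leq480\,nk\,u^sv^t.\label{eq:g5}
\end{align}
Here,~\eqref{eq:g3} combines~\eqref{eq:g1} and~\eqref{eq:g2}. For~\eqref{eq:g4}, we used $u,v\leq nk$, the bound $\min\{u,kv\}\leq u^s(kv)^{1-s}\leq k^{1-s}u^sv^t$, and its counterpart for the third term. The choice of $n,d_A,d_B$ gives~\eqref{eq:g5}.

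Let $X\geq0$ have $\|X\|_p=1$ and eigenvalues $x_1\geq x_2\geq\dots$, so that $x_u\leq u^{-s}$. With $x_{d_A+1}\coloneqq0$, we can write $X=\sum_u(x_u-x_{u+1})P_u$ for projections $P_u$ of rank $u$. Since $u^s-(u-1)^s\leq u^{s-1}$,
\begin{align}
\sum_u(x_u-x_{u+1})u^s=\sum_ux_u\left(u^s-(u-1)^s\right)\leq\sum_{u\leq d_A}\frac1u\leq1+\log(nk).
\end{align}
The operator $Y$ in~\eqref{eq:pos} can be decomposed in the same way, with $t$ in place of $s$. Therefore,
\begin{align}\label{eq:g6}
\|\Psi\|_{p\to q}\leq480\,nk\,(1+\log(nk))^2.
\end{align}

\emph{Step 3: Two copies.} Inserting $X=\proj{\Omega_{d_A}}$ and $Y=\proj{\Omega_{d_B}}$ into~\eqref{eq:pos} gives
\begin{align}\label{eq:g7}
\|\Psi\otimes\Psi\|_{p\to q}\geq\sum_{i,j}\frac{\tr[G_iG_j^T]^2}{d_Ad_B}
\geq\frac{(\sum_i\|G_i\|_2^2)^2}{kd_Ad_B}\geq\frac{kd_Ad_B}4\geq\frac{(nk)^2k^\theta}4.
\end{align}
In the second inequality, we kept the terms with $i=j$ and used the Cauchy--Schwarz inequality. Since $\log(nk)=O(\log k)$ for fixed $p,q$, the first assertion follows from~\eqref{eq:g6} and~\eqref{eq:g7}. Together with~\eqref{eq:djkr}, it implies the second.
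\end{proof}

\subsection{Proof of Theorem~\ref{thm:hyper}}\label{app:hyper}

\begin{lem}[Criterion for hypercontractivity]\label{lem:tight}
Let $1<p<q<\infty$. There is $c\in(0,1]$, independent of $d$, with the following property. Let $T$ be a Hermiticity-preserving linear map on $M_d$ with $T\Dep=\Dep T=0$. Suppose that $\|T\|_{L_p\to L_q}\leq c$ and that $\|T\|_{r\to r}\leq c$ for all $r\in[1,\infty]$. Then $\|(\Dep+T)(X)\|_{L_q}\leq\|X\|_{L_p}$ for all $X\geq0$.
\end{lem}
\begin{proof}
For $a>1$, let $\varphi_a(z)\coloneqq|1+z|^a-1-az$. This function is convex and positive for $z\neq0$. It is of order $z^2$ near zero and of order $|z|^a$ at infinity. Let $r\coloneqq\min\{p,2\}$. There is thus $K=K(p,q)$ such that
\begin{align}
z^2&\leq K\varphi_p(z),\quad\varphi_q(2z)\leq Kz^2&&\text{if }|z|\leq1,\\
|z|^p&\leq K\varphi_p(z)&&\text{if }|z|>1,\\
\varphi_q(2z)&\leq K(|z|^r+|z|^q)&&\text{for all }z\in\mathbb R.
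\end{align}
By homogeneity, we may assume that $X=1+x$ with $\tr[x]=0$. Let $\Delta\coloneqq\frac1d\tr\varphi_p(x)=\|X\|_{L_p}^p-1$. Write $x=x_1+x_2$, where $x_1$ is the spectral part of $x$ in $[-1,1]$. Then
\begin{align}
\|x_1\|_{L_2}^2\leq K\Delta,\qquad\|x_2\|_{L_r}^r\leq\|x_2\|_{L_p}^p\leq K\Delta,\qquad\|T(x_1)\|_\infty\leq1.
\end{align}
The function $Z\mapsto\tr\varphi_q(Z)$ is convex on Hermitian matrices, and $T(x)$ is traceless. Hence,
\begin{align}
\|1+T(x)\|_{L_q}^q-1
&\leq\frac1{2d}\tr\varphi_q(2T(x_1))+\frac1{2d}\tr\varphi_q(2T(x_2))\\
&\leq\frac K2\left(c^2K\Delta+c^rK\Delta+c^q(K\Delta)^{q/p}\right).
\end{align}
For small $c$, this is at most $\max\{\Delta,\Delta^{q/p}\}\leq(1+\Delta)^{q/p}-1=\|X\|_{L_p}^q-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
Let $\theta\coloneqq1/p-1/q$, and let $c$ be as in Lemma~\ref{lem:tight}. By Theorem~\ref{thm:norm}, there is a CP map with $\|\Psi\|_{p\to q}=1$ and $\|\Psi\otimes\Psi\|_{p\to q}\geq16R/c^2$. Padding its Kraus operators with zeros turns it into a map on $M_d$ for any large $d$. This changes neither of these norms, nor $K\coloneqq\max\{\|\Psi(1)\|_\infty,\|\Psi^\dagger(1)\|_\infty\}$. The two terms in $K$ are the $\infty\to\infty$ and $1\to1$ norms, so interpolation gives $\|\Psi\|_{r\to r}\leq K$ for all $r$. Define
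\begin{align}
\varepsilon\coloneqq\tfrac c4d^{-\theta},\qquad T\coloneqq\varepsilon(\id-\Dep)\Psi(\id-\Dep),\qquad\Phi\coloneqq\Dep+T,
\end{align}
where $d$ is so large that $4\varepsilon K\leq c$. The map $\Phi$ is unital and trace-preserving. Moreover,
\begin{align}
\Phi-\varepsilon\Psi=(1-2\varepsilon K)\Dep+\varepsilon(K\Dep-\Dep\Psi)+\varepsilon(K\Dep-\Psi\Dep)+\varepsilon\Dep\Psi\Dep.
\end{align}
Each summand has the form $X\mapsto\tr[YX]Z$ with $Y,Z\geq0$. Thus, $\Phi-\varepsilon\Psi$ is CP, and so is $\Phi$.

Since $\|\id-\Dep\|_{r\to r}\leq2$, the map $T$ satisfies the hypotheses of Lemma~\ref{lem:tight}. By~\eqref{eq:pos}, it follows that $\|\Phi\|_{L_p\to L_q}=1$. Finally, $\Phi\otimes\Phi-\varepsilon^2\Psi\otimes\Psi$ is CP, so~\eqref{eq:pos} gives
\begin{equation}
\|\Phi\otimes\Phi\|_{L_p\to L_q}\geq d^{2\theta}\varepsilon^2\|\Psi\otimes\Psi\|_{p\to q}\geq R.\qedhere
\end{equation}
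\end{proof}

\section{Proofs for Section~\ref{ssec:semi}}

\subsection{A lemma on quantum expanders}

We use two known facts about independent Haar unitaries $U_1,\dots,U_n\in M_d$. In both, the constants are universal.
\begin{enumerate}[label=(\roman*)]
\item The expected $2\to2$ norm of $X\mapsto\sum_aU_a(X-\Dep(X))U_a^\dagger$ is $O(\sqrt n)$, uniformly in $d$. This is~\cite[Eq.~(4.6)]{pisier}, a non-asymptotic version of a theorem of Hastings~\cite{hastings-exp}.
\item If a real function $F(U_1,\dots,U_n)$ is $L$-Lipschitz for the metric $(\sum_a\|U_a-U_a'\|_2^2)^{1/2}$, then $\Pr[|F-\mathbb EF|>r]\leq2e^{-c_0dr^2/L^2}$ for some $c_0>0$~\cite{meckes}.
\end{enumerate}
Parts (b) and (c) below are finite-dimensional forms of Haagerup's inequality, which was applied to additivity problems by Collins~\cite{collins}.

\begin{lem}[Expanders]\label{lem:exp}
There is a universal constant $C\geq1$ with the following property. For every even $m\geq 2$ and every $d\geq m^2$, there are unitaries $U_1,\dots,U_m\in M_d$ with $U_{a+m/2}=U_a^\dagger$ such that $\Phi(X)\coloneqq\frac1m\sum_aU_aXU_a^\dagger$ satisfies
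\begin{enumerate}[label=(\alph*)]
\item $\|\Phi-\Dep\|_{2\to2}\leq C/\sqrt m$,
\item $\sum_a|\bra yU_a\ket x|^2\leq C$ for all unit vectors $x,y$,
\item $\sum_{a\neq b}|\bra yU_a^\dagger U_b\ket x|^2\leq C$ for all unit vectors $x,y$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $U_1,\dots,U_{m/2}$ be independent Haar unitaries. By (i) and Markov's inequality, (a) holds with probability at least $0.9$.

Fix $x,y$, and let $F_1,F_2$ be the square roots of the sums in (b), (c). Each matrix element in these sums is $2$-Lipschitz. It has mean zero, as one sees by multiplying one of the Haar unitaries by a phase. By (ii), its second moment is $O(1/d)$. Since $d\geq m^2$, both $\mathbb EF_1^2$ and $\mathbb EF_2^2$ are $O(1)$.

Let $X$ and $Y$ be the $d\times m$ matrices with columns $U_a\ket x$ and $U_a\ket y$. They are $\sqrt2$-Lipschitz in the Hilbert--Schmidt norm, and hence $F_1=\|X^\dagger\ket y\|$ is $\sqrt2$-Lipschitz. By (ii), $\Pr[F_1>C_1]\leq0.1\cdot9^{-4d}$ for a universal $C_1$. By the net argument, the event $\mathcal E$ that $F_1\leq2C_1$ for all $x,y$ has probability at least $0.9$.

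On $\mathcal E$, we have $\|X\|_\infty,\|Y\|_\infty\leq2C_1$. The function $F_2$ is the Hilbert--Schmidt norm of the off-diagonal part of $Y^\dagger X$. Its restriction to $\mathcal E$ is therefore $O(1)$-Lipschitz. Extend this restriction to a function $\tilde F_2$ on all tuples with the same Lipschitz constant. By Markov's inequality, $\tilde F_2=F_2=O(1)$ with probability at least $\frac12$. Then (ii) gives first $\mathbb E\tilde F_2=O(1)$, and next $\Pr[\tilde F_2>C_2]\leq0.1\cdot9^{-4d}$ for a universal $C_2$. By the net argument, (b) and (c) hold together with probability at least $0.8$.
\end{proof}

From now on, $\Phi$ and $C$ are as in Lemma~\ref{lem:exp}, $m$ is large, and $M\coloneqq\log m$. The channel $\Phi$ is unital and self-adjoint. Define
\begin{align}
\omega_r\coloneqq(\Phi^r\otimes\id)(\proj{\Omega_d}),\qquad r=0,1,2,\dots
\end{align}
We have $(1\otimes\overline U)\ket{\Omega_d}=(U^\dagger\otimes1)\ket{\Omega_d}$, and the list of unitaries is closed under adjoints. Thus, $(\id\otimes\overline\Phi)(\omega_0)=\omega_1$. Since maps on different factors commute,
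\begin{align}\label{eq:share}
(\Phi\otimes\id)(\omega_r)=(\id\otimes\overline\Phi)(\omega_r)=\omega_{r+1}\qquad\text{for all }r.
\end{align}

\subsection{Proof of Theorem~\ref{thm:mlsi}}\label{app:mlsi}

Let $d=m^2$ and $\G\coloneqq\id-\Phi$. This generator is primitive by Lemma~\ref{lem:exp}~(a).

\begin{proof}[Proof of~\eqref{eq:mlsi-two}]
Let $\delta\coloneqq4/M$ and $\rho\coloneqq(1-\delta)\sum_{r\geq0}\delta^r\omega_r$. This state is positive definite because $\omega_r\to\pi\otimes\pi$. By~\eqref{eq:share}, the maps $\Phi\otimes\id$ and $\id\otimes\overline\Phi$ send $\rho$ to the same state $\rho'$, and
\begin{align}\label{eq:resolvent}
\rho=(1-\delta)\omega_0+\delta\rho'.
\end{align}
Since $\rho\geq\delta\rho'$, operator monotonicity of the logarithm gives $D(\rho'\|\rho)\leq\log(1/\delta)$. Since $\rho'$ is a mixture of $m$ unitary conjugates of $\rho$, we have $H(\rho')\leq H(\rho)+M$. Hence,
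\begin{align}
\tr[(\G\boxplus\overline\G)(\rho)\log\rho]=2\left(H(\rho')-H(\rho)+D(\rho'\|\rho)\right)\leq2\left(M+\log(M/4)\right).
\end{align}
By~\eqref{eq:resolvent}, $H(\rho)\leq h_2(\delta)+\delta(H(\rho)+M)$, where $h_2$ is the binary entropy. Thus, $H(\rho)\leq4+o(1)$. As $\log d^2=4M$, we obtain
\begin{equation}
\kappa_1(\G\boxplus\overline\G)\leq\frac{2(M+\log(M/4))}{4M-4-o(1)}=\frac12+\frac{\log(eM/4)+o(1)}{2M}.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of~\eqref{eq:mlsi-one}]
Set
\begin{align}
\kappa\coloneqq\frac12+\frac{\log(eM/3)}{2M},\qquad\xi\coloneqq\frac1{50}.
\end{align}
We take $m$ so large that $\frac12\leq\kappa\leq\frac{1+\xi}2$ and $m^\xi\geq e^2$. Let $\rho=\sum_i\lambda_i\proj i>0$ be a state, written in an eigenbasis, and let $\Delta\coloneqq D(\rho\|\pi)$. We call a term \emph{negligible} if it is $O(M^2m^{-\xi/2})\Delta$ with a universal implied constant. We write $\gtrsim$ for an inequality that holds up to a negligible term. It suffices to show that
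\begin{align}\label{eq:goal}
\tr[\G(\rho)\log\rho]\gtrsim\kappa\Delta.
\end{align}

Write $f_i\coloneqq d\lambda_i=m^{t_i}$, so that $t_i\leq2$. The matrix $P_{ij}\coloneqq\bra j\Phi(\proj i)\ket j$ is symmetric and stochastic. Let $P^0_{ij}\coloneqq P_{ij}-1/d$. Lemma~\ref{lem:exp}~(a), applied to diagonal matrices, gives
\begin{align}\label{eq:mixing}
|\langle u,P^0v\rangle|\leq Cm^{-1/2}\|u\|\|v\|\qquad\text{for all }u,v\in\mathbb R^d,
\end{align}
with the Euclidean inner product and norm. With $\varphi(f)\coloneqq f\log f-f+1\geq0$, we have
\begin{align}
\tr[\G(\rho)\log\rho]&=\sum_ir_i,\qquad r_i\coloneqq\lambda_i\sum_jP_{ij}\log\frac{f_i}{f_j},\\
\Delta&=\sum_i\lambda_i\log f_i=\frac1d\sum_i\varphi(f_i).
\end{align}
Since $\varphi(f)\geq f$ for $f\geq e^2$,
\begin{align}\label{eq:mass}
\sum_{i:\,t_i>\xi}\lambda_i\leq\min\{1,\Delta\}.
\end{align}
We partition the indices into
\begin{align}
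\Lo\coloneqq\{i:t_i\leq\tfrac18\},\qquad\Mi\coloneqq\{i:\tfrac18<t_i\leq\tfrac{15}8\},\qquad\To\coloneqq\{i:t_i>\tfrac{15}8\}.
\end{align}
We also set $\Hi\coloneqq\Mi\cup\To$ and $N\coloneqq\{i:\frac34\leq t_i\leq\frac54\}\subseteq\Mi$. By~\eqref{eq:mass},
\begin{align}\label{eq:sizes}
|\Hi|\leq m^{-1/8}d\Delta,\qquad|\To|\leq m^{1/8}\Delta.
\end{align}

\emph{Step 1: Small eigenvalues.} Let $h\coloneqq(f-1)1_\Lo\in\mathbb R^d$. Then $\sum_ih_i=-\sum_{i\in\Hi}(f_i-1)\leq0$. The scalar inequality $(f-1)^2\leq2\max\{f,1\}\varphi(f)$ gives $\|h\|^2\leq2m^{1/8}d\Delta$. Therefore,
\begin{align}
\sum_{i\in\Lo,\,j\in\Hi}\lambda_iP_{ij}
&=\frac{\langle1_\Lo+h,P1_\Hi\rangle}d\leq\frac{|\Hi|+\langle h,P^01_\Hi\rangle}d\leq O(m^{-1/8})\Delta,\label{eq:lo1}\\
\sum_{i,j\in\Lo}\lambda_iP_{ij}\log f_j
&\leq\frac{\langle f1_\Lo,Ph\rangle}d\leq\frac{\langle h-1_\Hi,P^0h\rangle}d\leq O(m^{-3/8})\Delta.\label{eq:lo2}
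\end{align}
In both lines, $P$ can be replaced by $P^0$ because $\sum_ih_i\leq0$, and the last step follows from~\eqref{eq:mixing} and~\eqref{eq:sizes}. In~\eqref{eq:lo2}, we also used that $\log f_j\leq f_j-1$, that $f1_\Lo=1+h-1_\Hi$, and that $P^0$ annihilates constant vectors.

Since $\log f_j\leq2M$, the bounds~\eqref{eq:lo1} and~\eqref{eq:lo2} imply $\sum_{i\in\Lo}r_i\gtrsim\sum_{i\in\Lo}\lambda_i\log f_i$. We also have $\sum_{i\in\Lo}r_i\gtrsim0$. Indeed, the terms with $i,j\in\Lo$ have a non-negative sum by the symmetry of $P$. The terms with $j\in\Hi$ have a sum $\gtrsim0$ by~\eqref{eq:sizes}, \eqref{eq:lo1}, and $\lambda_i\log f_i\geq-1/d$. A convex combination of the two bounds yields
\begin{align}\label{eq:lo}
\sum_{i\in\Lo}(r_i-\kappa\lambda_i\log f_i)\gtrsim0.
\end{align}

\emph{Step 2: Exceptional pairs.} Call a pair $(i,j)$ with $i\in\Hi$ \emph{exceptional} if $f_j>m^\xi\max\{f_i/m,1\}$. Partition $\Hi$ into $O(M)$ classes $I=\{i\in\Hi:F\leq f_i<2F\}$, where $F$ is a power of two. If $i\in I$ and $(i,j)$ is exceptional, then $j$ belongs to $J\coloneqq\{j:f_j>m^\xi\max\{F/m,1\}\}$. By~\eqref{eq:mass},
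\begin{align}
F|I|\leq d\Delta,\qquad|J|\leq m^{-\xi}d,\qquad F|J|\leq m^{1-\xi}d\Delta.
\end{align}
It follows from~\eqref{eq:mixing} that
\begin{align}
\sum_{i\in I,\,j\in J}\lambda_iP_{ij}\leq\frac{2F}d\left(\frac{|I||J|}d+C\sqrt{\frac{|I||J|}m}\right)\leq\left(2m^{-\xi}+2Cm^{-\xi/2}\right)\Delta.
\end{align}
The total weight $\sum\lambda_iP_{ij}$ of all exceptional pairs is thus $O(Mm^{-\xi/2})\Delta$. On these pairs, $|\log(f_i/f_j)|\leq2M$. We may therefore replace $\log(f_i/f_j)$ on them by any quantity of size $O(M)$, at a negligible cost.

\emph{Step 3: Intermediate eigenvalues.} If $i\in\Mi$ and $(i,j)$ is not exceptional, then $\log(f_i/f_j)\geq M(\min\{t_i,1\}-\xi)$. Moreover,
\begin{align}
\min\{t_i,1\}-\xi-\kappa t_i\geq\tfrac12\min\{t_i,2-t_i\}-2\xi.
\end{align}
The right-hand side is at least $\frac1{16}-\frac1{25}>0$ on $\Mi$, and at least $\frac38-\frac1{25}>\frac13$ on $N$. By Step~2,
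\begin{align}\label{eq:mid}
\sum_{i\in\Mi}(r_i-\kappa\lambda_i\log f_i)\gtrsim\frac M3\sum_{j\in N}\lambda_j.
\end{align}

\emph{Step 4: Large eigenvalues.} For all $z>0$ and $u\in\mathbb R$, we have $\log z\geq u-e^{u-1}/z$. We apply this to the non-exceptional pairs with $i\in\To$, taking $z=\lambda_i/\lambda_j$ and $u=2\kappa M$. Then $e^{u-1}=mM/3$ and $u\geq\kappa\log f_i$. All these pairs satisfy $t_j\leq1+\xi<\frac54$. By Step~2,
\begin{align}\label{eq:top1}
\sum_{i\in\To}(r_i-\kappa\lambda_i\log f_i)\gtrsim-\frac M3\sum_{j:\,t_j\leq5/4}\lambda_jw_j,\qquad w_j\coloneqq m\sum_{i\in\To}P_{ij}.
\end{align}
Since $\sum_jw_j=m|\To|$, the indices with $t_j<\frac34$ contribute at most $m^{-1/4}|\To|\leq m^{-1/8}\Delta$ to $\sum_j\lambda_jw_j$.

For the indices in $N$, let $V$ be the matrix with columns $U_a\ket i$, where $1\leq a\leq m$ and $i\in\To$. Then $w_j=\bra jVV^\dagger\ket j$. By Lemma~\ref{lem:exp}~(c), $\|V^\dagger V-1\|_2\leq\sqrt C\,|\To|$. The matrices $VV^\dagger$ and $V^\dagger V$ have the same non-zero eigenvalues. Hence, $VV^\dagger\leq1+Z$ for some $Z\geq0$ with $\|Z\|_2\leq\sqrt C\,|\To|$. Since $\sum_{j\in N}\lambda_j^2\leq m^{-3/4}$, the Cauchy--Schwarz inequality and~\eqref{eq:sizes} give
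\begin{align}
\sum_{j\in N}\lambda_jw_j\leq\sum_{j\in N}\lambda_j+\sqrt C\,m^{-1/4}\Delta.
\end{align}
Substituting these two bounds into~\eqref{eq:top1}, we find
\begin{align}\label{eq:top}
\sum_{i\in\To}(r_i-\kappa\lambda_i\log f_i)\gtrsim-\frac M3\sum_{j\in N}\lambda_j.
\end{align}
The sum of~\eqref{eq:lo}, \eqref{eq:mid}, and~\eqref{eq:top} is~\eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lsi}}\label{app:lsi}

Let $\eta\coloneqq1/(12C)$, $\beta\coloneqq\eta\sqrt m\,M$, and $\Phi_0\coloneqq\Phi-\Dep$. In this subsection, $o(1)$ refers to $m\to\infty$ and is uniform in all other variables, including $d\geq m^2$.

\begin{lem}[Entropy cost of the quadratic form]\label{lem:cost}
For sufficiently large $m$, every Hermitian $g\in M_d$ with $\|g\|_2=1$ satisfies
\begin{align}
\beta\tr[g\Phi_0(g)]\leq H(g^2)+1.6\,\eta^2M.
\end{align}
\end{lem}
\begin{proof}
Order the eigenvalues of $g$ by decreasing absolute value. Write $g=g_0+g_1+g_2$, where the three parts contain the eigenvalues with indices $i\leq m^{1/8}$, $m^{1/8}<i\leq m^{3/4}$, and $i>m^{3/4}$, respectively. Let $x_l\coloneqq\|g_l\|_2$. The $i$th eigenvalue of $g^2$ is at most $1/i$, so
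\begin{align}\label{eq:c0}
H(g^2)\geq M\left(\tfrac18x_1^2+\tfrac34x_2^2\right).
\end{align}
We have $\|g_0\|_1\leq m^{1/16}$ and $\|g_0+2g_1\|_1\leq2m^{3/8}$. Furthermore,
\begin{align}
\tr[g_0\Phi_0(g_0+2g_1)]&\leq\frac{C+1}m\|g_0\|_1\|g_0+2g_1\|_1=\frac{o(1)}{\sqrt m},\label{eq:c1}\\
\|\Phi_0(g_0)\|_2^2\leq\|\Phi(g_0)\|_2^2&\leq\frac1m+\frac C{m^2}\|g_0\|_1^2=\frac{1+o(1)}m,\label{eq:c2}\\
\tr[(g_1+g_2)\Phi_0(g_1+g_2)]&\leq\frac C{\sqrt m}(x_1^2+x_2^2).\label{eq:c3}
\end{align}
The bounds~\eqref{eq:c1} and~\eqref{eq:c2} follow from Lemma~\ref{lem:exp}~(b) and~(c) by expanding in an eigenbasis of $g$. The bound~\eqref{eq:c3} follows from Lemma~\ref{lem:exp}~(a). The only remaining term of $\tr[g\Phi_0(g)]$ is $2\tr[g_2\Phi_0(g_0)]\leq2x_2\|\Phi_0(g_0)\|_2$. Since $C\eta=\frac1{12}$, we conclude from~\eqref{eq:c0}--\eqref{eq:c3} that
\begin{equation}
\frac{\beta\tr[g\Phi_0(g)]-H(g^2)}M\leq2\eta x_2-\tfrac23x_2^2-\tfrac1{24}x_1^2+o(1)\leq\tfrac32\eta^2+o(1).\qedhere
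\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
Let $\ell\coloneqq\log d\geq\beta$ and $\varepsilon\coloneqq\beta/\ell$. Define the symmetric generator
\begin{align}
\G\coloneqq\id-(1-\varepsilon)\Dep-\varepsilon\Phi=\id-\Dep-\varepsilon\Phi_0.
\end{align}
It is primitive by Lemma~\ref{lem:exp}~(a).

\emph{Step 1: One copy.} Rothaus's lemma~\cite{rothaus} states that every real function $f$ on a finite probability space satisfies
\begin{align}
\operatorname{Ent}(f^2)\leq\operatorname{Ent}((f-\mathbb Ef)^2)+2\operatorname{Var}(f),
\end{align}
where $\operatorname{Ent}(u)\coloneqq\mathbb E[u\log u]-\mathbb E[u]\log\mathbb E[u]$. Given a state $\rho\neq\pi$, write $\sqrt\rho-\Dep(\sqrt\rho)=\nu g$ with $\nu>0$ and $\|g\|_2=1$. Apply Rothaus's lemma to the eigenvalues of $\sqrt{d\rho}$, with the uniform measure. This gives $D(\rho\|\pi)\leq\nu^2(\ell+2-H(g^2))$. Also, $\tr[\sqrt\rho\,\G(\sqrt\rho)]=\nu^2(1-\varepsilon\tr[g\Phi_0(g)])$. Therefore,
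\begin{align}\label{eq:ratio}
\ell\,\frac{\tr[\sqrt\rho\,\G(\sqrt\rho)]}{D(\rho\|\pi)}\geq\frac{\ell-\beta\tr[g\Phi_0(g)]}{\ell+2-H(g^2)}.
\end{align}
By Lemma~\ref{lem:exp}~(a), $\beta\tr[g\Phi_0(g)]\leq M$. If $H(g^2)\geq M+2$, then the right-hand side of~\eqref{eq:ratio} is at least $1$. Otherwise, its denominator exceeds $\ell-M$, and we apply Lemma~\ref{lem:cost} to its numerator. In both cases,
\begin{align}\label{eq:lsi-one}
\ell\,\kappa_2(\G)\geq1-\frac{1.6\,\eta^2M+2}{\ell-M}.
\end{align}

\emph{Step 2: Two copies.} Let $y\coloneqq2\eta$, $x\coloneqq\sqrt{1-y^2}$, and
\begin{align}
F\coloneqq x\,\omega_0+y\sqrt m\,\omega_1,\qquad\rho\coloneqq F^2/\|F\|_2^2.
\end{align}
The normalized trace is an average of vector states. By convexity, Lemma~\ref{lem:exp}~(b) and~(c) thus imply
\begin{align}
0\leq\tr[\omega_0\omega_1]\leq\frac Cm,\qquad\frac1m\leq\tr[\omega_1^2]\leq\frac1m+\frac C{m^2}.
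\end{align}
In particular, $\|F\|_2^2=1+o(1)$. The state $\rho$ has rank at most $m+1$, and its largest eigenvalue is at least $x^2-o(1)$. Hence,
\begin{align}\label{eq:t1}
H(\rho)\leq\log2+(y^2+o(1))M.
\end{align}
Let $a\coloneqq\tr[\sqrt\rho\,(\Phi\otimes\id)(\sqrt\rho)]$. By~\eqref{eq:share}, the map $\id\otimes\overline\Phi$ gives the same number. Self-adjointness of $\Phi$ gives $\tr[\omega_0\omega_2]=\tr[\omega_1^2]$. Dropping non-negative terms, we obtain
\begin{align}\label{eq:t2}
a\geq\frac{2xy\sqrt m\,\tr[\omega_1^2]}{\|F\|_2^2}\geq\frac{2xy-o(1)}{\sqrt m}.
\end{align}
Since $x\geq\sqrt{35/36}$, the bounds~\eqref{eq:t1} and~\eqref{eq:t2} show that, for large $m$,
\begin{align}
\beta a-\tfrac12H(\rho)\geq\left((4x-2)\eta^2-o(1)\right)M\geq1.9\,\eta^2M.
\end{align}
The maps $\Dep\otimes\id$ and $\id\otimes\Dep$ are orthogonal projections, so $\tr[\sqrt\rho\,(\G\boxplus\overline\G)(\sqrt\rho)]\leq2(1-\varepsilon a)$. Therefore,
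\begin{align}\label{eq:lsi-two}
\ell\,\kappa_2(\G\boxplus\overline\G)\leq\frac{\ell-\beta a}{\ell-\frac12H(\rho)}\leq1-\frac{1.9\,\eta^2M}\ell.
\end{align}
Fix $m$ so large that all of the above holds and $0.3\,\eta^2M>2$. For all sufficiently large $d$, the right-hand side of~\eqref{eq:lsi-two} is then strictly smaller than that of~\eqref{eq:lsi-one}.
\end{proof}

\end{document}
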